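\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lcb}{\mathrm{lcb}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\alg}{\textsc{GP-MD}}

\title{A Short Regret Analysis of\\ Movement Penalized Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual Bayesian optimization with movement costs, a learner pays an
unknown service cost and a known price for changing its action. Ramesh, Sessa,
Krause and Bogunovic proposed the \alg\ algorithm for this problem and derived a
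regret bound from the Coester--Lee theorem on metrical task systems and four
statistical lemmas. We give a short proof that assumes none of these five
results. Its core is one calculation at a single vertex of the tree, which
controls both service and movement, whatever the depth of the tree. We also
identify the implementation details under which the approximation factors are
independent of the episode length.
\end{abstract}

\section{Introduction}

Contextual Bayesian optimization uses a Gaussian process (GP) to learn which
action suits each context. In applications such as the altitude control of an
airborne wind turbine, changing the action is itself expensive. The \alg\
algorithm of Ramesh et al.~\cite{rskb} addresses this by feeding lower confidence
bounds to a mirror descent routine on a tree. Their main theorem says that its
cost is $O(\log^2 n)$ times the offline optimum over $n$ actions, up to a
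constant per episode and a learning error. Much of the proof lies in the results
it cites, which leads to our question: \emph{can this guarantee be derived
briefly and directly from the update rule?}

\textbf{Related Work.}
With known costs, the problem is a metrical task system (MTS). Bubeck et
al.~\cite{bcll} obtained the ratio $O(\log^2 n)$, and Coester and Lee~\cite{cl}
obtained it with the routine used in \alg. The latter analysis needs a Lipschitz
estimate for a divergence on the tree polytope and two further potentials for
movement. Its bound grows with the depth, so the tree must first be replaced by
a shallow one, following~\cite{bbmn}. The proof in~\cite{rskb} adds a confidence
bound~\cite{aps,cg17}, two concentration lemmas from~\cite{kk}, and a
round-by-round comparison of posterior variances from~\cite{cg19}. We know of no
other proof. Later work treats other MTS algorithms~\cite{el} or other models of
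learning with movement costs~\cite{ck,bmw}.

\textbf{Contributions.}
We write each conditional probability as a sum of two increasing functions. The
optimality conditions bound the decrease of one and the increase of the other,
and hence bound movement. We charge movement to all children but the largest,
so the depth never enters. On the statistical side, we compare true and
optimistic costs on the actions actually played, before taking expectations.
Posterior variances then need no concentration argument, and one determinant
inequality bounds their sum.

The service potential, the use of an auxiliary potential weighted by subtree
mass, and the telescoping of subtree sizes come from~\cite{cl}. Singling out the
largest child is the heavy-path idea~\cite{st}, which also underlies the depth
reduction of~\cite{bbmn}. Lemmas~\ref{lem:conf} and~\ref{lem:var} use standard
methods and are proved for completeness.

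\section{Problem Statement}

Let $(\X,d)$ be a metric space of $n\ge2$ actions with diameter $\psi$, and let
$\cE$ be the context space. The unknown function
$f:\X\times\cE\to\mathbb R_+$ has norm at most $B$ in the reproducing kernel
Hilbert space of a kernel $k\le1$. In particular, $f\le B$.

There are $N$ episodes of $H$ rounds, and episode $m$ starts at a given action
$x_{0,m}$. In round $h$ the learner sees $e_{h,m}$, plays $x_{h,m}$, and observes
$f(x_{h,m},e_{h,m})$ plus independent $\mathcal N(0,\sigma^2)$ noise. Contexts
and initial actions are arbitrary and fixed in advance.\footnote{Except in
Theorem~\ref{thm}(ii), the proof is unchanged if they are chosen at the start of
each episode as a function of the earlier episodes.} The action sequence $D_m$
of episode $m$ costs
\[
\cost_m(D_m)=\sum_{h=1}^H\big[f(x_{h,m},e_{h,m})+d(x_{h-1,m},x_{h,m})\big].
\]
Let $D_m^*=(x^*_{h,m})_h$ minimize this cost subject to $x^*_{0,m}=x_{0,m}$. The
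approximate regret is
\[
R_N^{\alpha,\beta}=\sum_{m=1}^N\big[\cost_m(D_m)-\alpha\,\cost_m(D_m^*)-\beta\big].
\]

\subsection{Gaussian Process Model}

Fix $\lambda>0$. Given query points $s_1,\dots,s_t\in\X\times\cE$ with
observations $y$, put $K_t=[k(s_i,s_j)]_{i,j}$ and $k_t(s)=[k(s_i,s)]_i$. Episode
$m$ uses the posterior after $t=(m-1)H$ observations:
\[
\mu_m(s)=k_t(s)^\top(K_t+\lambda I)^{-1}y,\qquad
\sigma_m^2(s)=k(s,s)-k_t(s)^\top(K_t+\lambda I)^{-1}k_t(s).
\]
The maximum information gain $\gamma_t$ is the supremum of
$\frac12\ln\det(I+K_t/\lambda)$ over all choices of $t$ points. Dividing the
failure probability $\delta$ in three, as in~\cite{rskb}, we set
\[
\beta_m=B+\sigma\lambda^{-1/2}\sqrt{2\ln(3/\delta)+2\gamma_{(m-1)H}},
\qquad \lcb_m=\mu_m-\beta_m\sigma_m .
\]

\subsection{Relation to Metrical Task Systems}

The MTS routine runs on a tree $\T$ with root $r$, leaf set $\X$ and path metric
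$d_\T$. Write $\cC(u)$ for the children of $u$ and $\cL(u)$ for the leaves of its
subtree. Fix a constant $\tau\ge4$. We say that $\T$ \emph{represents} $\X$ if
\begin{itemize}
\item all edges from an internal vertex $u$ to its children have the same length
$\omega_u$, and $\omega_v\le\omega_u/\tau$ for every internal child $v$;
\item $d\le d_\T$ and $\omega_r=O(\psi)$.
\end{itemize}
The FRT algorithm~\cite{frt}, which is the preprocessing step of \alg, returns a
random representing tree with
\begin{equation}\label{eq:frt}
\E\,d_\T(x,x')\le\rho\,d(x,x')\quad\text{for all }x,x',\qquad\rho=O(\log n).
\end{equation}
Apart from textbook facts, this is the only result we use without proof. In a
representing tree, a path from a child of $u$ down to a leaf has length at most
$\omega_u/3$. Hence $\cL(u)$ has $d_\T$-diameter at most $8\omega_u/3$.

\section{The \alg\ Algorithm}

A \emph{state} $q$ consists of a distribution $q^{(u)}=(q_v)_{v\in\cC(u)}$ at
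each internal vertex $u$. Let $z_v$ be the probability that a walk from the root
following these distributions reaches $v$, and let $\pi$ be the law of its final
leaf. For $v\in\cC(u)$ put
\[
\theta_v=|\cL(v)|/|\cL(u)|,\qquad\eta_v=1+\ln(1/\theta_v),\qquad
\delta_v=\theta_v/\eta_v .
\]
Let $D^{(u)}$ be the Bregman divergence of
$p\mapsto\frac{\omega_u}{\kappa}\sum_{v\in\cC(u)}\eta_v^{-1}(p_v+\delta_v)\ln(p_v+\delta_v)$,
where $\kappa\ge1$ is a parameter. A \emph{sweep} with cost $c:\X\to\mathbb R$
sets $c_\ell=c(\ell)$ at the leaves and visits the internal vertices, children
first. At $u$ it computes
\begin{equation}\label{eq:md}
p=\argmin_{p'}\Big\{D^{(u)}(p'\|q^{(u)})+\sum_{v\in\cC(u)}p'_vc_v\Big\},
\qquad c_u=\sum_{v\in\cC(u)}p_vc_v,
\end{equation}
where $p'$ ranges over distributions on $\cC(u)$, and replaces $q^{(u)}$ by $p$.

\begin{algorithm}[h]
\caption{Episode $m$ of \alg~\cite{rskb} on a representing tree $\T$}
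\begin{algorithmic}[1]
\STATE Start from any state whose leaf law $\pi^0$ is the point mass at $x_{0,m}$.
\FOR{$h=1,\dots,H$}
\STATE Update the state using $\lcb_m(\cdot,e_{h,m})$, obtaining the leaf law $\pi^h$.
\STATE Draw $x_{h,m}$ given $x_{h-1,m}$ from a $d_\T$-optimal coupling of
$\pi^{h-1}$ and $\pi^h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~3 has two readings. The pseudocode of~\cite{rskb} shows a single sweep,
whereas its proof invokes the guarantee of~\cite{cl}, which concerns nonnegative
costs served in small equal pieces. We treat both.
\begin{itemize}
\item The \emph{single-sweep update} makes one sweep with cost
$\lcb_m(\cdot,e_{h,m})$.
\item The \emph{subdivided update} makes $J$ sweeps with cost
$\max\{\lcb_m(\cdot,e_{h,m}),0\}/J$, for any integer $J\ge\kappa HB\ln n/\psi$.
It still plays one action per round.
\end{itemize}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm}
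Let $0<\lambda\le H$, $1\le\kappa=O(\log n)$ and $\delta\in(0,1)$. In each of the
cases below, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R_N^{\alpha,\beta}\le4\beta_NH\sqrt{N\gamma_{HN}}+H(B+\psi)\ln(3/\delta).
\end{equation}
\begin{enumerate}
\item[(i)] The update is subdivided, and the tree is either drawn afresh by FRT
in each episode or fixed with $d_\T\le O(\log n)\,d$. Here $\alpha=O(\log^2n)$
and $\beta=O(\psi)$.
\item[(ii)] The update is subdivided, and one FRT tree serves all episodes. Here
$\alpha=O(\delta^{-1}\log^2n)$ and $\beta=O(\psi)$.
\item[(iii)] The update is a single sweep, on any representing tree. Here
$\alpha=1$ and $\beta=O(H\psi)$.
\end{enumerate}
The hidden constants do not depend on $n$, $N$, $H$, $B$ or $\delta$.
\end{theorem}

Theorem~1 of~\cite{rskb}, proved there with $\lambda=H$, states the bound
\[
O\Big(\beta_N\big(NH^2\gamma_{HN}+H\log\tfrac H\delta\big)^{1/2}
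+H(B+\psi)\log\tfrac{N\log N}{\delta}\Big)
\]
with $\alpha=O(\log^2n)$ and $\beta=O(1)$. Inequality~\eqref{eq:main} implies
this bound for all $N\ge2$. The constant $\beta$ in~\cite{rskb} is inherited
from~\cite{cl} and depends on the diameter, and $H$ is treated there as a
constant. Under these conventions, (iii) gives the theorem for the pseudocode
exactly as printed.

The substantial reading of the theorem, however, is that $\alpha$ and $\beta$ do
not depend on $H$. This is case~(i). Under that reading the statement is false
for the printed pseudocode. Appendix~\ref{app:ex} shows that a single sweep
forces $\beta$ to grow with $H$, and that a single random tree forces $\alpha$ to
depend on $\delta$.

The proof is in Appendix~\ref{app:proof}. Lemma~\ref{lem:local} analyzes one
update~\eqref{eq:md}, and Lemma~\ref{lem:episode} sums it over the tree to bound
the expected optimistic cost of an episode. Lemmas~\ref{lem:conf}
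and~\ref{lem:var} bound the gap between true and optimistic costs along the
realized trajectory. One exponential moment then gives~\eqref{eq:main}.

\section{Conclusions}

The regret bound for \alg\ follows from the optimality conditions at one vertex
and elementary estimates for Gaussian processes. The argument applies to the FRT
tree as it is, with no reduction of its depth. With subdivided updates and a
fresh tree in each episode, it gives the factor $O(\log^2n)$ and an additive
constant that depends only on the diameter.

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

Throughout, $\Delta$ denotes a new value minus the old one.

\subsection{Costs at a Single Vertex}

\begin{lemma}\label{lem:local}
Fix an internal vertex $u$. On the distributions over $\cC(u)$ there are a
function $\varphi_u$ with values in $[0,\frac52]$ and, for each child $v$, a
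function $\chi_v$ with values in $[0,3]$ that vanishes at the point mass on $v$,
with the following property. If~\eqref{eq:md} takes $q$ to $p$ under nonnegative
costs, then
\begin{align}
c_u-c_v&\le-\frac{\omega_u}{\kappa}\,\Delta\chi_v\qquad\text{for every child }v,
\label{eq:serv}\\
t_u:=\tfrac12\|p-q\|_1&\le\Delta\varphi_u+
\frac{7\kappa}{\omega_u}\sum_vq_vc_v\ln\frac1{\theta_v}.\label{eq:move}
\end{align}
\end{lemma}

\begin{proof}
For $s\in[0,1]$ define
\[
\Lambda_v(s)=\int_0^s\frac{dy}{\eta_vy+\theta_v},\qquad
G_v(s)=\int_0^s\frac{y\,dy}{\eta_vy+\theta_v},\qquad\text{so that}\quad
s=\eta_vG_v(s)+\theta_v\Lambda_v(s).
\]
We apply these functions to coordinate $v$ of a distribution and put
$G=\sum_vG_v\in[0,1]$. Also
$0\le\Lambda_v\le\eta_v^{-1}\ln(1+\eta_ve^{\eta_v-1})\le2$.

Let $a_v=\kappa c_v/\omega_u$. The objective in~\eqref{eq:md} has partial
derivatives $\frac{\omega_u}\kappa(\Delta\Lambda_v+a_v)$ at $p$. By optimality,
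there is a number $b$ with
\begin{equation}\label{eq:kkt}
\Delta\Lambda_v\ge b-a_v\quad\text{for all }v,\qquad
\text{with equality if }p_v>0.
\end{equation}
Some child has both $p_v\ge q_v$ and $p_v>0$, so $b\ge0$. Since
$G_v'(s)=s\Lambda_v'(s)$, we have
$q_v\Delta\Lambda_v\le\Delta G_v\le p_v\Delta\Lambda_v$, whichever of $p_v,q_v$
is larger. Together with~\eqref{eq:kkt} this gives
\begin{equation}\label{eq:three}
\Delta\Lambda_v\le b,\qquad\Delta G_v\ge-q_va_v,\qquad
b-\langle q,a\rangle\le\Delta G\le b-\langle p,a\rangle .
\end{equation}
(For the first inequality, note that $\Delta\Lambda_v\le0$ when $p_v=0$.)

\emph{Service.} By~\eqref{eq:kkt} and~\eqref{eq:three},
$\langle p,a\rangle-a_v\le\Delta(\Lambda_v-G)$. The function $\Lambda_v-G$ takes
values in $[-1,2]$. It is largest at the point mass on $v$, because
$\Lambda_v-G_v$ and all the $G_{v'}$ are increasing. So
$\chi_v=\max(\Lambda_v-G)-(\Lambda_v-G)$ has the required properties.

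\emph{Movement.} Choose a child $v_0$ with the largest $\theta_v$, and put
$\varepsilon=1-\theta_{v_0}$. Since $\sum_v(p_v-q_v)=0$, we have
$t_u\le\sum_{v\ne v_0}|p_v-q_v|$. By~\eqref{eq:three},
\[
|p_v-q_v|\le\eta_v|\Delta G_v|+\theta_v|\Delta\Lambda_v|
\le\eta_v(\Delta G_v+2q_va_v)+\theta_v(2b-\Delta\Lambda_v).
\]
Sum over $v\ne v_0$ and use $b\le\langle q,a\rangle+\Delta G$ to obtain
\[
t_u\le\Delta\varphi_u+2\sum_{v\ne v_0}\eta_vq_va_v+2\varepsilon\langle q,a\rangle,
\qquad
\varphi_u:=\frac12+\sum_{v\ne v_0}(\eta_vG_v-\theta_v\Lambda_v)+2\varepsilon G .
\]
Every child satisfies $\varepsilon\le\ln(1/\theta_{v_0})\le\ln(1/\theta_v)$. For
$v\ne v_0$ we have $\theta_v\le\frac12$, so $\eta_v\le\frac52\ln(1/\theta_v)$.
This proves~\eqref{eq:move}.

It remains to check the range of $\varphi_u$. The function
$\eta_vG_v-\theta_v\Lambda_v$ vanishes at $0$ and has derivative
$(s-\delta_v)/(s+\delta_v)$, so its value at $s$ lies in $[-\delta_v,s]$. Every
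child has $\eta_v\ge1+\varepsilon\ge2\varepsilon$. Hence
$\sum_{v\ne v_0}\delta_v\le\frac12$ and $2\varepsilon G\le\sum_v\eta_vG_v\le1$,
which gives $0\le\varphi_u\le\frac52$.
\end{proof}

\subsection{Costs over an Episode}

\begin{lemma}\label{lem:episode}
Fix a representing tree and costs $c^1,\dots,c^H:\X\to[0,B]$. Run Algorithm~1
from $x_0$, making $J\ge\kappa HB\ln n/\psi$ sweeps with cost $c^h/J$ in round
$h$. For every action sequence $(x_h^*)$ with $x_0^*=x_0$,
\[
\E\sum_h\big[c^h(x_h)+d_\T(x_{h-1},x_h)\big]\le
114\ln n\sum_h\big[\kappa\,c^h(x_h^*)+3d_\T(x_{h-1}^*,x_h^*)\big]+O(\psi).
\]
\end{lemma}

\begin{proof}
Consider a sweep with cost $c\ge0$ that takes $\pi$ to $\pi'$, and let $z$ denote
the masses before it. By construction $c_r=\langle c,\pi'\rangle$. Since
$p'=q^{(u)}$ is feasible in~\eqref{eq:md}, we have $c_u\le\sum_vq_vc_v$.
Induction from the leaves gives
\begin{equation}\label{eq:mono}
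z_vc_v\le\sum_{\ell\in\cL(v)}\pi_\ell\,c(\ell),\qquad\text{and in particular}\quad
\langle c,\pi'\rangle\le\langle c,\pi\rangle .
\end{equation}
Let $\pi^{h,j}$ be the leaf law after $j$ sweeps of round $h$, and put
$A=\frac1J\sum_{h}\sum_{j=1}^J\langle c^h,\pi^{h,j}\rangle$. The states do not
depend on the sampled actions, so $x_h$ has law $\pi^h=\pi^{h,J}$. By
\eqref{eq:mono}, the expected service cost is at most $A$. The expected movement
cost is $\sum_hW(\pi^{h-1},\pi^h)$, where $W$ is the Wasserstein-1 distance for
$d_\T$.

\emph{Service.} For a leaf $\ell$, let
$P_\ell=\kappa^{-1}\sum\omega_u\chi_v(q^{(u)})\ge0$, summed over the edges $(u,v)$
from $r$ to $\ell$. Adding~\eqref{eq:serv} along this path gives
$\langle c,\pi'\rangle\le c(\ell)-\Delta P_\ell$ for every sweep. Take
$\ell=x_h^*$ throughout round $h$. Initially $P_{x_0}=0$, and changing $\ell$ to
$\ell'$ raises $P_\ell$ by at most $3d_\T(\ell,\ell')/\kappa$, because common
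edges cancel. Telescoping yields
\begin{equation}\label{eq:A}
A\le\sum_h\big[c^h(x_h^*)+3d_\T(x_{h-1}^*,x_h^*)/\kappa\big].
\end{equation}

\emph{Movement.} Let
\[
\Psi=\sum_uz_u\omega_u\varphi_u(q^{(u)})
=\E_{\ell\sim\pi}\sum_{u\text{ above }\ell}\omega_u\varphi_u(q^{(u)})
\ \in\ [0,\tfrac{10}3\omega_r].
\]
Follow a sweep one vertex at a time. When $u$ is updated, its ancestors are
untouched, so its mass is still $z_u$. The update transfers mass $z_ut_u$ between
leaves of $\cL(u)$, at a transport cost of at most $\frac83\omega_uz_ut_u$.

In $\Psi$, only the terms of $u$ and its descendants change. The term of $u$
changes by $z_u\omega_u\Delta\varphi_u$. Along any downward path, the vertices
strictly below $u$ contribute between $0$ and $\frac52\cdot\frac{\omega_u}3$ per
unit of mass, so their terms lose at most $\frac56\omega_uz_ut_u$ in total.
By~\eqref{eq:move}, the update therefore satisfies
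\[
\tfrac16\,\omega_uz_ut_u\le\Delta\Psi+7\kappa\sum_{v\in\cC(u)}z_vc_v\ln\frac1{\theta_v}.
\]
Multiply by $16$, sum over $u$, and apply~\eqref{eq:mono}. The numbers
$\ln(1/\theta_v)$ add up to $\ln n$ along every root-to-leaf path, so the whole
sweep satisfies
\[
W(\pi,\pi')\le16\,\Delta\Psi+112\,\kappa\ln n\,\langle c,\pi\rangle .
\]
Summed over all sweeps, the inner products on the right give
$A+\frac1J\sum_h\langle c^h,\pi^{h,0}-\pi^{h,J}\rangle\le A+HB/J$. The expected
movement is thus at most $112\,\kappa A\ln n+112\psi+54\omega_r$. Add the
service cost $A\le2\kappa A\ln n$ and use~\eqref{eq:A}.
\end{proof}

\subsection{Bounding the Learning Error}

The first lemma is the method of mixtures~\cite{aps,cg17}, which for Gaussian
noise amounts to a likelihood ratio.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta/3$, we have $|\mu_m-f|\le\beta_m\sigma_m$
everywhere, for all $m$.
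\end{lemma}

\begin{proof}
Let $\xi$ be the vector of the first $t$ noise values. Let $L_t$ be the density of
$\mathcal N(0,\sigma^2(I+K_t/\lambda))$ divided by that of
$\mathcal N(0,\sigma^2I)$, evaluated at $\xi$. Explicitly,
\[
2\ln L_t=Q_t/\sigma^2-\ln\det(I+K_t/\lambda),\qquad
Q_t=\xi^\top K_t(K_t+\lambda I)^{-1}\xi .
\]
The point $s_t$ is chosen before $\xi_t$ is drawn, and both Gaussian laws have
their $(t-1)$-dimensional versions as marginals. Integrating out $\xi_t$ shows
that $L_t$ is a martingale with $L_0=1$. By the maximal inequality, with
probability at least $1-\delta/3$ we have $L_t\le3/\delta$ for all $t$, and then
$Q_t\le\sigma^2(2\ln(3/\delta)+2\gamma_t)$.

Take $t=(m-1)H$. Let $\Phi g=(g(s_i))_{i\le t}$ be the evaluation operator on the
Hilbert space, and let $V=\lambda I+\Phi^*\Phi$. The identity
$V^{-1}\Phi^*=\Phi^*(K_t+\lambda I)^{-1}$ gives
\[
\mu_m-f=V^{-1}(\Phi^*\xi-\lambda f),\qquad
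\sigma_m^2(s)=\lambda\|k(s,\cdot)\|_{V^{-1}}^2,\qquad
\|\Phi^*\xi\|^2_{V^{-1}}=Q_t .
\]
Since $\|\lambda f\|_{V^{-1}}\le\sqrt\lambda\,B$, Cauchy--Schwarz yields
$|\mu_m-f|\le\sigma_m(\sqrt{Q_t/\lambda}+B)\le\beta_m\sigma_m$.
\end{proof}

The second is the determinant argument of~\cite{skks}, applied to whole
episodes. A related batched bound appears in~\cite{pmv}.

\begin{lemma}\label{lem:var}
If $\lambda\le H$, every trajectory satisfies
$\sum_{m,h}\sigma_m(x_{h,m},e_{h,m})\le2H\sqrt{N\gamma_{HN}}$.
\end{lemma}

\begin{proof}
Let $C_m\succeq0$ be the posterior covariance matrix of the $H$ points of episode
$m$ given the earlier episodes. Its trace is
$\nu_m=\sum_h\sigma_m^2(x_{h,m},e_{h,m})\le H$. By the Schur complement formula,
\[
\ln\frac{\det(I+K_{mH}/\lambda)}{\det(I+K_{(m-1)H}/\lambda)}
=\ln\det(I+C_m/\lambda)\ge\ln(1+\nu_m/H)\ge\frac{\nu_m}{2H}.
\]
Hence $\sum_m\nu_m\le4H\gamma_{HN}$. Apply Cauchy--Schwarz to the $NH$ terms.
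\end{proof}

\subsection{Bounding the Regret}

Write $c^{h,m}$ for $\max\{\lcb_m(\cdot,e_{h,m}),0\}$ in cases (i) and (ii), and
for $\lcb_m(\cdot,e_{h,m})$ in case (iii). On the event of Lemma~\ref{lem:conf},
we have $c^{h,m}\le f\le c^{h,m}+2\beta_N\sigma_m$ at the context $e_{h,m}$.
Lemma~\ref{lem:var} then gives
\begin{equation}\label{eq:opt}
\sum_m\cost_m(D_m)\le\sum_mZ_m+4\beta_NH\sqrt{N\gamma_{HN}},\qquad
Z_m:=\sum_h\big[c^{h,m}(x_{h,m})+d(x_{h-1,m},x_{h,m})\big].
\end{equation}

\textbf{Cases (i) and (ii).}
Let $\F_{m-1}$ be the history before episode $m$, including the tree unless it is
redrawn. Put $Y_m=Z_m$ if $c^{h,m}\le f(\cdot,e_{h,m})$ for all $h$, and $Y_m=0$
otherwise. This condition is determined by $\F_{m-1}$, and it holds on the event
of Lemma~\ref{lem:conf}. We have $0\le Y_m\le U:=H(B+\psi)$. By
Lemma~\ref{lem:episode} and $d\le d_\T$,
\begin{equation}\label{eq:mean}
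\bar Y_m:=\E[Y_m\mid\F_{m-1}]\le
114\ln n\,\big[\kappa\,\cost_m(D_m^*)+3T_m\big]+O(\psi),
\end{equation}
where $T_m=\E\big[\sum_hd_\T(x^*_{h-1,m},x^*_{h,m})\mid\F_{m-1}\big]$.

Since $e^y\le1+2y$ on $[0,1]$, we have
$\E[e^{(Y_m-2\bar Y_m)/U}\mid\F_{m-1}]\le1$. By Markov's inequality applied to
the product over $m$, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:chern}
\sum_mY_m\le2\sum_m\bar Y_m+U\ln(3/\delta).
\end{equation}
In case (i), $T_m\le O(\log n)\,\cost_m(D_m^*)$ for every $m$. In case (ii),
\eqref{eq:frt} and Markov's inequality give
$\sum_mT_m\le(3\rho/\delta)\sum_m\cost_m(D_m^*)$ with probability at least
$1-\delta/3$. In either case, a union bound and
\eqref{eq:opt}--\eqref{eq:chern} prove~\eqref{eq:main} with the stated $\alpha$
and $\beta$.

\textbf{Case (iii).}
Condition~\eqref{eq:kkt} holds for costs of either sign. As
$|\Delta\Lambda_v|\le2$, it implies
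\begin{equation}\label{eq:spread}
c_v\le c_{v'}+4\omega_u\qquad\text{for all }v,v'\in\cC(u)\text{ with }p_v>0 .
\end{equation}
By averaging with respect to $p$, either $c_v$ or $c_{v'}$ may be replaced by
$c_u$. Apply this going up from the played leaf to the root, and then going down
to $x^*_{h,m}$. We get $c^{h,m}(x_{h,m})\le c^{h,m}(x^*_{h,m})+11\omega_r$. Each
move costs at most $\psi$, so $Z_m\le\cost_m(D_m^*)+O(H\psi)$ on the event of
Lemma~\ref{lem:conf}. Now~\eqref{eq:opt} completes the proof. \qed

\section{Why the Cases Differ}\label{app:ex}

The two examples below are not used in the proof of Theorem~\ref{thm}. In both,
$\cE=[0,1]^\X$, $k((x,e),(x',e'))=e_xe'_{x'}$ and $f(x,e)=Be_x$. We let
$N\to\infty$ with everything else fixed. Here $\gamma_t=O(\log t)$, so the
regret bounds above are $o(N)$. Moreover, $\lcb_m(x,e)=B_me_x$ for some number
$B_m$.

Use the all-ones context in the first $\lceil\sqrt N\rceil$ episodes. They
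contribute $o(N)$ to the regret and make $\sigma_m=O(N^{-1/4})$. By
Lemma~\ref{lem:conf} with failure probability $1/N$, with probability $1-o(1)$
we have $B_m=B+o(1)$ uniformly over the remaining episodes. We now specify
those episodes.

\textbf{A single sweep.}
Take actions $x,x',x''$ with $d(x,x')=1$ and $d(x,x'')=d(x',x'')=\psi$, where
$\psi$ is a large constant, and let $B=2\psi$. By~\eqref{eq:frt}, with
probability at least $\frac12$ the lowest common ancestor $u$ of $x$ and $x'$ has
$\omega_u<3\psi/8$. In that case $x''\notin\cL(u)$.

Start at $x$, and let the contexts alternate between the indicator vectors of
$x$ and of $x'$. By~\eqref{eq:spread}, each sweep puts all the mass at $u$ on the
child of zero cost. Then $c_u=0$, so nothing above $u$ changes. The learner
alternates between $x$ and $x'$ and pays $H$, whereas moving once to $x''$ costs
$\psi$. The regret is therefore linear in $N$ with probability at least
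$\frac12-o(1)$, unless $\beta\ge H-\alpha\psi$.

\textbf{A single random tree.}
Take $\X=\{1,\dots,n\}$ with $d(i,j)=|i-j|$, where $n$ is large. Let
$B=n/\ln^3n$ and let $H$ be even. The topmost branching vertex $u$ has
$\omega_u\ge3(n-1)/8$ and separates some pair of neighbors. Hence it separates
some fixed pair $i,i+1$ with probability at least $1/(n-1)$.

Start at $i$, and let each context equal $1$ except for a zero that alternates
between $i$ and $i+1$. The optimum is at most $H$. In the notation of
Lemma~\ref{lem:local}, \eqref{eq:kkt} and~\eqref{eq:three} give
$q_v-p_v\le(\eta_vq_v+\theta_v)a_v$. So, with either update, one round moves
$q^{(u)}$ by at most $(2+\ln n)\kappa B_m/\omega_u\le\frac12$ in total variation.

If $u$ separates $i$ and $i+1$, the probabilities of playing the free action in
two consecutive rounds thus sum to at most $\frac32$. The expected cost of each
episode is then at least $HB/4$. By Azuma's inequality, the total cost is at
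least $NHB/4-o(N)$ with probability at least $1/(n-1)-o(1)$. For $\delta=1/n$,
sublinear regret with $\alpha,\beta$ independent of $H$ therefore requires
$\alpha\ge n/(4\ln^3n)$. The factor $\delta^{-1}$ in Theorem~\ref{thm}(ii) is
necessary up to logarithms.

\end{document}
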